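\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\AdaBatchGrad}{\texttt{AdaBatchGrad}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\title{AdaGrad with the Norm Test:\\ A Short Proof and the Sharp Form of the $O(1/T)$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Ostroukhov et al.\ on \AdaBatchGrad\ concerns SGD with a
delayed AdaGrad step size of exponent $1/2+\tau$ and with batches that pass the
norm test. It asserts that on smooth convex problems the expected error is at
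most $M/T$, for an explicit constant $M$. As printed, this is false: we give a
one-dimensional quadratic counterexample. The theorem becomes true, with the
same hypotheses and the same $M$, when the mean of the error is replaced by its
power mean of order $1/2-\tau$, and no higher order is possible. Our proof
consists of two telescoping sums and one use of H\"older's inequality. It also
covers non-convex objectives. For the standard exponent $\tau=0$, we show that
the printed convex bound does hold in expectation if the test controls the
fourth moment of the noise, and that no lower moment is enough.
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
  \min_{w\in\R^d}\ \bigl\{f(w)\equiv\E_\xi[f(w,\xi)]\bigr\},
\end{equation}
where $\nabla f$ is $L$-Lipschitz and $f^\ast\equiv\inf f$ is finite. At step $t$
a batch $S_t$ is drawn, and $g_t$ denotes the average of $\nabla f(w_t,\xi)$ over
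$\xi\in S_t$. From a fixed point $w_1$, SGD with the delayed AdaGrad step size
of \cite{li2019} iterates
\begin{equation}\label{eq:method}
  w_{t+1}=w_t-\eta_tg_t,\qquad
  \eta_t=\frac{\alpha}{b_t^{\,p}},\qquad
  b_t=\beta+\sum_{i=1}^{t-1}\|g_i\|^2 .
\end{equation}
Here $\alpha,\beta>0$, $0\le\tau<\frac12$, and
\[
  p\equiv\tfrac12+\tau,\qquad q\equiv\tfrac12-\tau=1-p .
\]
We write $\E_t[\cdot]\equiv\E[\cdot\mid S_1,\dots,S_{t-1}]$. The quantities $w_t$,
$b_t$ and $\eta_t$ are determined by $S_1,\dots,S_{t-1}$. The gradients are always
assumed unbiased, that is, $\E_t[g_t]=\nabla f(w_t)$.

\begin{definition}\label{def:test}
The batches pass the \emph{norm test} with parameter $\omega>0$ if, for every $t$,
\begin{equation}\label{eq:test}
  \E_t\bigl[\|g_t-\nabla f(w_t)\|^2\bigr]\le\omega^2\|\nabla f(w_t)\|^2 .
\end{equation}
\end{definition}

Throughout, we use the notation
\[
  \kappa\equiv1+\omega^2,\qquad
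  \lambda\equiv L\kappa\eta_1=\frac{\alpha L\kappa}{\beta^p},\qquad
  \bar w_T\equiv\frac1T\sum_{t=1}^Tw_t,\qquad
  \|Z\|_{L^s}\equiv\bigl(\E|Z|^s\bigr)^{1/s}\quad(s>0).
\]
Unbiasedness and \eqref{eq:test} give
\begin{equation}\label{eq:growth}
  \E_t\bigl[\|g_t\|^2\bigr]\le\kappa\|\nabla f(w_t)\|^2 .
\end{equation}
In the convex case $f$ is assumed to have a minimizer $w^\ast$, and
$R\equiv\|w_1-w^\ast\|$.

\subsection{Motivation}\label{sec:motivation}

Ostroukhov, Zhumabayeva, Xiang, Gasnikov, Tak\'a\v{c} and Kamzolov
\cite{ostroukhov2024} state that under the norm test the method
\eqref{eq:method} has expected error $O(1/T)$, like gradient descent. Their
analysis uses five auxiliary lemmas. It separates the gradient from the noise
inside $b_T$, derives an implicit inequality for the cumulative error $\Delta$,
and solves it. It also uses the step
\[
  \E\bigl[\eta_T\Delta\cdot\eta_T^{-1}\bigr]\le\E[\eta_T\Delta]\;\E[\eta_T^{-1}] .
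\]
This step is not valid, because one large stochastic gradient can make both
factors large. A search for a simpler proof therefore has to answer the
following question.

\begin{center}
\textit{In what sense does the $O(1/T)$ bound hold, and how little is needed to prove it?}
\end{center}

\subsection{Contribution}

\begin{itemize}
\item We show that the main theorem of \cite{ostroukhov2024} cannot be proved as
printed. It is false for every $\tau$, and its non-convex companion is false for
every $\tau>0$ (Propositions~\ref{prop:convex} and~\ref{prop:nonconvex}).

\item We prove both bounds in $L^q$ for all $\tau\in[0,\frac12)$
(Theorems~\ref{thm:convex} and~\ref{thm:nonconvex}). The constants are no larger
than those of \cite{ostroukhov2024}, and the step size condition is weaker. By
the same counterexamples, $q$ is the largest order for which the bounds hold. For
$\tau=0$ this proves the non-convex theorem of \cite{ostroukhov2024} in full.

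\item Both theorems follow from one lemma with a three-step proof. The argument
does not split off the noise and has no implicit inequality to solve.

\item For $\tau=0$ we prove the printed convex bound, in expectation and with its
constant, under a fourth-moment test (Theorem~\ref{thm:fourth}). The fourth
moment cannot be replaced by a lower one.
\end{itemize}

\subsection{Structure}

Section~\ref{sec:related} reviews the closest arguments and says what we take
from them. Section~\ref{sec:background} recalls the claims of
\cite{ostroukhov2024}, Section~\ref{sec:normtest} contains the short proof, and
Section~\ref{sec:fourth} treats the fourth-moment test. The counterexamples are
in Section~\ref{sec:examples}. Appendix~\ref{sec:aux} lists the textbook
inequalities we use and compares the constants.

\section{Related work}\label{sec:related}

\subsection{Adaptive step size}

AdaGrad step sizes were introduced in \cite{streeter2010,duchi2011}. The closest
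analysis to ours is that of Li and Orabona \cite{li2019}, on which
\cite{ostroukhov2024} is modelled. For sub-Gaussian noise, they bound the moment
of order $q$ of the error of \eqref{eq:method}. The choice of this moment and the
H\"older step in Lemma~\ref{lem:main} are theirs. They then estimate $b_T$ in
terms of the unknown error, so the error appears on both sides and further lemmas
are needed to isolate it.

Wang, Zhang, Ma and Chen \cite{wang2023} give a simplified non-convex analysis for
$\tau=0$, with the current gradient included in the step size. Under
\eqref{eq:growth} they obtain the rate $O(1/(\rho^2T))$ with probability $1-\rho$,
for any $\alpha$. Their proof needs an auxiliary function to handle the bias of
the step. The idea of controlling $\E\sqrt{b_T}$ by the weighted sum from the
descent inequality appears in their work. We apply this idea to $\E[b_T^q]$, which
is exactly the quantity that the H\"older step of \cite{li2019} requires.

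If the iterates are assumed to stay in a bounded set, regret arguments give
bounds in expectation; see \cite{levy2018} and \cite[Theorem~3.14]{ou2026}. Attia
and Koren \cite{attia2023} prove high-probability bounds without that assumption,
for bounded or sub-Gaussian noise. Neither hypothesis is available here.

On the negative side, Chezhegov et al.\ \cite{chezhegov2025} slow AdaGrad down
with one rare large gradient at the first step, followed by noiseless steps. Our
examples borrow this device. Ou and Wang \cite[Theorem~3.8]{ou2026} show that
undelayed AdaGrad can have constant expected error under additive noise of finite
variance. Our examples must in addition pass the norm test with a fixed $\omega$.

\subsection{Adaptive batch size}

Byrd, Chin, Nocedal and Wu \cite{byrd2012} proposed the norm test as a rule for
choosing batch sizes. Bollapragada, Byrd and Nocedal \cite{bollapragada2018}
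introduced the inner product and orthogonality tests and proved $O(1/T)$ rates for
a constant step size. Lau, Liu and Kolar \cite{lau2024} combine such tests with
undelayed AdaGrad. Their guarantees concern non-convex objectives and hold with a
prescribed probability.

\section{Main Results}\label{sec:results}

\subsection{Background information}\label{sec:background}

The main theorem of \cite{ostroukhov2024} (Theorem~7 in Section~3.3 of the arXiv
version) assumes that $f$ is convex, that \eqref{eq:test} holds, and that
$\lambda<\frac14$. It claims
\begin{equation}\label{eq:claim}
  \E[f(\bar w_T)-f^\ast]\le\frac MT,\qquad
  M\equiv\max\Bigl\{2\gamma\beta^p;\ \bigl(2\gamma(4L\kappa)^p\bigr)^{1/q}\Bigr\},
  \qquad\gamma\equiv\frac{R^2}{\alpha(1-4\lambda)} .
\end{equation}
Its non-convex companion (Theorem~8 there) assumes \eqref{eq:test} and
$\lambda<1$. It claims
\begin{equation}\label{eq:claim2}
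  \Bigl(\E\min_{t\le T}\|\nabla f(w_t)\|\Bigr)^2\le\frac{M'}T,\quad
  M'\equiv\max\Bigl\{2\gamma'\beta^p;\ \bigl(2\gamma'(2\kappa)^p\bigr)^{1/q}\Bigr\},
  \quad\gamma'\equiv\frac{f(w_1)-f^\ast}{\alpha(1-\lambda)} .
\end{equation}
The outer exponent in $M'$ is printed there as $q$. We read it as $1/q$, which is
what the derivation in \cite{ostroukhov2024} gives.

\subsection{Convergence with the norm test}\label{sec:normtest}

The following lemma is the only place where the form of $b_t$ matters.

\begin{lemma}\label{lem:main}
Let $V_t,\delta_t\ge0$ be determined by $S_1,\dots,S_{t-1}$, and let $K>0$.
Suppose that for all $t$
\begin{equation}\label{eq:hyp}
  \E_t[V_{t+1}]\le V_t-\frac{\delta_t}{b_t^{\,p}},\qquad
  \E_t\bigl[\|g_t\|^2\bigr]\le K\delta_t .
\end{equation}
Then $\bigl\|\sum_{t\ge1}\delta_t\bigr\|_{L^q}\le V_1(\beta^q+qKV_1)^{p/q}$.
\end{lemma}

\begin{proof}
Fix $T$ and let $X\equiv\sum_{t\le T}\delta_t/b_t^{\,p}$. Summing the first
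inequality in \eqref{eq:hyp} gives $\E X\le V_1$.

The concave function $x^q$ lies below its tangents, so
\begin{equation}\label{eq:tangent}
  b_{t+1}^{\,q}\le b_t^{\,q}+q\,\frac{\|g_t\|^2}{b_t^{\,p}} .
\end{equation}
Summing this and using the second inequality in \eqref{eq:hyp} gives
$\E[b_T^{\,q}]\le\beta^q+qK\,\E X\le\beta^q+qKV_1$.

Since $b_t$ is nondecreasing, $\sum_{t\le T}\delta_t\le Xb_T^{\,p}$. By H\"older's
inequality \eqref{eq:holder},
\[
  \E\Bigl[\Bigl(\sum_{t\le T}\delta_t\Bigr)^{q}\Bigr]
  \le\E\bigl[X^q(b_T^{\,q})^p\bigr]
  \le(\E X)^q\bigl(\E[b_T^{\,q}]\bigr)^p
  \le V_1^q(\beta^q+qKV_1)^p .
\]
Let $T\to\infty$ and use monotone convergence.
\end{proof}

We begin with convex objectives.

\begin{theorem}\label{thm:convex}
Let $f$ be convex, let the batches in \eqref{eq:method} pass the norm test
\eqref{eq:test}, and let $\lambda<2$. Denote $G\equiv R^2/(\alpha(2-\lambda))$. Then
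\[
  \Bigl\|\sup_{T\ge1}\,T\bigl(f(\bar w_T)-f^\ast\bigr)\Bigr\|_{L^q}
  \le G(\beta^q+qL\kappa G)^{p/q} .
\]
In particular, if $\lambda<\frac14$, then $\|f(\bar w_T)-f^\ast\|_{L^q}\le M/T$ for
every $T$.
\end{theorem}

\begin{proof}
Let $\delta_t\equiv\la\nabla f(w_t),w_t-w^\ast\ra$ and $r_t\equiv\|w_t-w^\ast\|$. By
\eqref{eq:growth} and co-coercivity \eqref{eq:coco},
$\E_t[\|g_t\|^2]\le L\kappa\delta_t$. Since $\eta_t\le\eta_1$,
\[
  \E_t[r_{t+1}^2]=r_t^2-2\eta_t\delta_t+\eta_t^2\,\E_t\bigl[\|g_t\|^2\bigr]
  \le r_t^2-(2-\lambda)\eta_t\delta_t .
\]
So Lemma~\ref{lem:main} applies with $V_t=r_t^2/(\alpha(2-\lambda))$ and
$K=L\kappa$. This proves the first bound, because by convexity
\begin{equation}\label{eq:average}
  T\bigl(f(\bar w_T)-f^\ast\bigr)\le\sum_{t\le T}\bigl(f(w_t)-f^\ast\bigr)
  \le\sum_{t\le T}\delta_t .
\end{equation}
The second bound follows from \eqref{eq:constants} and $G\le\gamma$.
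\end{proof}

For the parameters chosen in \cite[Corollary~1]{ostroukhov2024} we have
$\lambda=\frac18$ and $G=\frac8{15}R$, and Markov's inequality gives the following.

\begin{corollary}\label{cor:convex}
In Theorem~\ref{thm:convex}, take $\tau=0$, $\alpha=R$ and $\beta=(8RL\kappa)^2$. For
every $\rho\in(0,1)$, with probability at least $1-\rho$,
\[
  f(\bar w_T)-f^\ast\le\frac{5LR^2(1+\omega^2)}{\rho^2\,T}
  \qquad\text{for all }T\ge1\text{ simultaneously.}
\]
\end{corollary}

Without convexity, the function value takes the place of the squared distance.

\begin{theorem}\label{thm:nonconvex}
Let the batches in \eqref{eq:method} pass the norm test \eqref{eq:test}, and let
$\lambda<2$. Denote $G'\equiv(f(w_1)-f^\ast)/(\alpha(1-\lambda/2))$. Then
\[
  \Bigl\|\sum_{t\ge1}\|\nabla f(w_t)\|^2\Bigr\|_{L^q}
  \le G'(\beta^q+q\kappa G')^{p/q} .
\]
In particular, if $\lambda<1$, then
$\bigl\|\min_{t\le T}\|\nabla f(w_t)\|^2\bigr\|_{L^q}\le M'/T$ for every $T$.
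\end{theorem}

\begin{proof}
Let $\delta_t\equiv\|\nabla f(w_t)\|^2$. By the descent inequality
\eqref{eq:descent} and by \eqref{eq:growth},
\[
  \E_t[f(w_{t+1})]\le f(w_t)-\eta_t\delta_t+\tfrac12L\kappa\eta_t^2\delta_t
  \le f(w_t)-(1-\lambda/2)\eta_t\delta_t .
\]
Apply Lemma~\ref{lem:main} with $V_t=(f(w_t)-f^\ast)/(\alpha(1-\lambda/2))$ and
$K=\kappa$. The second bound follows from \eqref{eq:constants} and
$G'\le\gamma'$.
\end{proof}

When $q=\frac12$, the second bound is the same inequality as \eqref{eq:claim2}.

\begin{corollary}
For $\tau=0$, the claim \eqref{eq:claim2} is true under its original hypotheses.
\end{corollary}

\subsection{Convergence in expectation with a fourth-moment test}\label{sec:fourth}

Consider the test
\begin{equation}\label{eq:test4}
  \E_t\bigl[\|g_t-\nabla f(w_t)\|^4\bigr]\le\omega^4\|\nabla f(w_t)\|^4 .
\end{equation}
It implies \eqref{eq:test} by Jensen's inequality. It holds, for example, when
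every realized batch satisfies
$\|g_t-\nabla f(w_t)\|\le\omega\|\nabla f(w_t)\|$. Under \eqref{eq:test4} we can add
the two quantities that were telescoped above and square their sum.

\begin{theorem}\label{thm:fourth}
Let $f$ be convex, $\tau=0$ and $\lambda<\frac14$, and let \eqref{eq:test4} hold for
all $t$. Then $\E[f(\bar w_T)-f^\ast]\le M/T$ for every $T$.
\end{theorem}

\begin{proof}
Keep $\delta_t$ and $r_t$ from the proof of Theorem~\ref{thm:convex}. Let
$\mu\equiv\alpha/(2L\kappa)$ and $\Phi_t\equiv r_t^2+\mu\sqrt{b_t}$. By
\eqref{eq:tangent} and $\eta_t\le1/(4L\kappa)$,
\[
  0\le\Phi_{t+1}\le\Phi_t+\eta_tY_t,\qquad
  Y_t\equiv-2\la g_t,w_t-w^\ast\ra+\frac{\|g_t\|^2}{2L\kappa} .
\]
Since $\E_t[\|g_t\|^2]\le L\kappa\delta_t$, we have $\E_t[Y_t]\le-\frac32\delta_t$.
By Minkowski's inequality, \eqref{eq:test4} and $\|\nabla f(w_t)\|\le Lr_t$,
\[
  \bigl(\E_t[\|g_t\|^4]\bigr)^{1/2}\le(1+\omega)^2\|\nabla f(w_t)\|^2
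  \le2L\kappa\,r_t\|\nabla f(w_t)\| .
\]
A second use of Minkowski's inequality, with \eqref{eq:growth} and
\eqref{eq:coco}, gives
\[
  \E_t[Y_t^2]\le(2\sqrt\kappa+1)^2r_t^2\|\nabla f(w_t)\|^2\le9L\kappa\,\Phi_t\delta_t .
\]
Now square the bound on $\Phi_{t+1}$ and use $\eta_t\Phi_t\ge\mu\alpha$:
\[
  \E_t[\Phi_{t+1}^2]\le\Phi_t^2-(3-9\lambda)\eta_t\Phi_t\delta_t
  \le\Phi_t^2-(3-9\lambda)\mu\alpha\,\delta_t .
\]
Summing, and using $\Phi_{T+1}^2\ge\mu^2\beta$, we obtain
\[
  \E\sum_{t\le T}\delta_t\le\frac{2\mu\sqrt\beta R^2+R^4}{(3-9\lambda)\mu\alpha}
  \le\tfrac23\bigl(\gamma\sqrt\beta+L\kappa\gamma^2\bigr)
  \le\max\bigl\{2\gamma\sqrt\beta;\ 16L\kappa\gamma^2\bigr\}=M .
\]
The result follows from \eqref{eq:average}.
\end{proof}

\begin{corollary}
For convex $f$, under \eqref{eq:test4} and with the parameters of
Corollary~\ref{cor:convex}, the expected error is at most $\varepsilon$ after
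$O(LR^2(1+\omega^2)/\varepsilon)$ iterations.
\end{corollary}

\section{Counterexamples}\label{sec:examples}

\subsection{Problem settings}

Fix any $\alpha,\beta,\tau$ with $\eta_1\le1$. In all examples $d=1$,
$L=\omega=w_1=1$, $f(w_1)-f^\ast=\frac12$, and every batch consists of one sample.
Thus $\lambda=2\eta_1$, and all parameters allowed in \eqref{eq:claim} or
\eqref{eq:claim2} are covered. The objective satisfies $f'(w)=w$ on $[0,2]$, and
\[
  f(w,\xi)\equiv f(w)-\xi\int_0^w\varphi(v)\,dv,\qquad
  \varphi(v)\equiv\max\{0;\ 1-|v-1|\} .
\]
The samples $\xi_t$ are i.i.d.\ with $\E\xi=0$ and $\E\xi^2\le1$. So
$g_t=f'(w_t)-\xi_t\varphi(w_t)$ is unbiased. Since
$0\le\varphi\le\min\{1;|f'|\}$, the norm test holds at every point, and the
variance is also bounded by $1$. There is no noise on $[2,\infty)$. The first step
is
\[
  g_1=1-\xi_1,\qquad w_2=1+\eta_1(\xi_1-1) .
\]
For $x\ge1$, let $P_x$ be the law that gives the value $x$ with probability
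$1/(1+x^2)$ and the value $-1/x$ otherwise. It has mean $0$ and variance $1$.

\subsection{Results}

The constants in $\Omega(\cdot)$ below are positive and do not depend on $T$.

\begin{proposition}[Convex]\label{prop:convex}
Let $f(w)=w^2/2$, so that $R=1$ and $f^\ast=0$.
\begin{enumerate}
\item[(a)] For each $T\ge2$ there is a two-point law of $\xi$ such that
\[
  \E[f(\bar w_T)]\ge\frac{\eta_1^2}{256},\qquad
  \E\bigl[(Tf(\bar w_T))^s\bigr]=\Omega\bigl(T^{(s-q)/p}\bigr)
  \quad\text{for each }s>0 .
\]
Hence \eqref{eq:claim} is false, and Theorem~\ref{thm:convex} has no analogue in
$L^s$ for any $s>q$.
\item[(b)] If $\xi$ has a fixed law with $\Prob(\xi\ge x)=\Omega(x^{-a})$ as
$x\to\infty$, where $2<a<2/q$, then $T\,\E[f(\bar w_T)]\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $x_T\equiv CT^{q/(2p)}$ with $C\ge2$, and work on the event $\xi_1\ge x_T$. There
$z\equiv\eta_1(\xi_1-1)\ge\eta_1x_T/2$. So we can fix $C$, depending only on
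$\alpha,\beta,\tau$, such that
\[
  z\ge4,\qquad\alpha\Bigl(\frac2z\Bigr)^{2p}\frac{T^q}{q}\le\frac12 .
\]
We show by induction that $w_t\ge z/2$ for $2\le t\le T$. This holds for
$w_2=1+z$. Suppose it holds for $w_2,\dots,w_t$, with $t<T$. These points are at
least $2$, so $g_i=w_i\ge z/2$ for $2\le i\le t$. Also $|g_1|\ge z$. Hence
$b_i\ge(i-1)z^2/4$ for $2\le i\le t$. Since $\sum_{j\le T}j^{-p}\le T^q/q$, we get
$\sum_{i=2}^t\eta_i\le\frac12$, and therefore
\[
  w_{t+1}=w_2\prod_{i=2}^t(1-\eta_i)\ge w_2\Bigl(1-\sum_{i=2}^t\eta_i\Bigr)\ge\frac z2 .
\]
It follows that $\bar w_T\ge z/4$, so $f(\bar w_T)\ge\eta_1^2x_T^2/128$ on this
event. As $Tx_T^2=C^2T^{1/p}$,
\[
  \E\bigl[(Tf(\bar w_T))^s\bigr]
  \ge\Bigl(\frac{\eta_1^2C^2}{128}\Bigr)^sT^{s/p}\;\Prob(\xi\ge x_T) .
\]
For (a), take the law $P_{x_T}$, for which
$\Prob(\xi\ge x_T)\ge1/(2x_T^2)=T^{-q/p}/(2C^2)$. The constant $M$ depends neither on
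$T$ nor on the law, so \eqref{eq:claim} fails for large $T$. For (b), take $s=1$.
The lower bound is then $\Omega(T^{(2-aq)/(2p)})$, which tends to infinity.
\end{proof}

For instance, the parameters of Corollary~\ref{cor:convex} are here $\tau=0$,
$\alpha=1$ and $\beta=256$. Then \eqref{eq:claim} promises an expected error of at
most $128/T$, while (a) gives at least $2^{-16}$ for every $T\ge2$.

Since $2/q\ge4$, part (b) applies for every $\tau$ to a rescaled Student law with
$a\in(2,4)$ degrees of freedom. So the expected error is not $O(1/T)$ even on a
single fixed problem. Given $m\in[2,4)$, choose $a>m$ and scale so that
$\E|\xi|^m\le1$. Then \eqref{eq:test4} holds with $m$ in place of $4$. Hence the
exponent $4$ in Theorem~\ref{thm:fourth} cannot be lowered.

\begin{proposition}[Non-convex]\label{prop:nonconvex}
For each $T$ there are an objective $f$ and a two-point law of $\xi$ such that
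\[
  \Prob\Bigl(\min_{t\le T}|f'(w_t)|=1\Bigr)=\Omega(T^{-q}) .
\]
Hence \eqref{eq:claim2} is false for $\tau>0$, and Theorem~\ref{thm:nonconvex} has
no analogue in $L^s$ for any $s>q$.
\end{proposition}

\begin{proof}
Let $u\equiv(4+\alpha T^q/q)^{1/2}$ and $f(0)=0$. Let $f'$ be the continuous
piecewise linear function with vertices
\[
  (u,u),\qquad(2u+1,-1),\qquad(u^2+2u,-1)
\]
and with slope $1$ on both unbounded pieces. Then $f'$ is $1$-Lipschitz, and
$f'(w)=w$ for $w\le u$. The function $f$ is coercive and vanishes at both of its
local minimizers, $0$ and $(u+1)^2$. So $f^\ast=0$.

Take the law $P_x$ with $x=1+2u/\eta_1$. The event $\xi_1=x$ has probability
$1/(1+x^2)=\Omega(T^{-q})$. On it $|g_1|\ge1$, and $w_2=2u+1$ is the left end of the
segment where $f'=-1$. While the iterates stay in this segment, $g_t=-1$ and
$b_t\ge t-1$. Up to time $T$ they therefore move right by at most $\alpha T^q/q$,
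which is less than the length $u^2-1$ of the segment. Thus $|f'(w_t)|=1$ for all
$t\le T$.

Consequently $\E\min_{t\le T}|f'(w_t)|=\Omega(T^{-q})$, which contradicts
\eqref{eq:claim2} when $q<\frac12$. Likewise
$\E[(T\min_{t\le T}|f'(w_t)|^2)^s]=\Omega(T^{s-q})$, which is unbounded for $s>q$.
\end{proof}

\section{Conclusion}

Under the norm test, the single sum $\sum_t\delta_t/b_t^{\,p}$ controls both the
progress of the method and the growth of $b_t^{\,q}$. Together with H\"older's
inequality, this gives the $O(1/T)$ bounds of \cite{ostroukhov2024}, with their
constants, in $L^{1/2-\tau}$. No higher order is possible, so the convex bound in
expectation needs a stronger hypothesis. For $\tau=0$, a test on the fourth moment
is sufficient and a test on any lower moment is not. For $\tau>0$,
Proposition~\ref{prop:convex}(b) rules out tests of order below $2/q$; we have not
determined whether order $2/q$ restores \eqref{eq:claim}.

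\appendix
\section{Auxiliary information}\label{sec:aux}

Since $p+q=1$, H\"older's inequality for random variables $A,B\ge0$ reads
\begin{equation}\label{eq:holder}
  \E[A^qB^p]\le(\E A)^q(\E B)^p .
\end{equation}
A function with $L$-Lipschitz gradient satisfies the descent inequality
\cite[Lemma~1.2.3]{nesterov2018}
\begin{equation}\label{eq:descent}
  f(w')\le f(w)+\la\nabla f(w),w'-w\ra+\tfrac L2\|w'-w\|^2 .
\end{equation}
If it is also convex with minimizer $w^\ast$, then co-coercivity
\cite[Theorem~2.1.5]{nesterov2018} gives
\begin{equation}\label{eq:coco}
  \|\nabla f(w)\|^2\le L\,\la\nabla f(w),w-w^\ast\ra .
\end{equation}

The last inequality serves only to put our constants in the form used in
\cite{ostroukhov2024}. For $G,K\ge0$, let $D\equiv\max\{\beta^q;\,4KG\}$. Then
$\beta^q+qKG\le(1+q/4)D$ and $(1+q/4)^{p/q}\le e^{1/4}<2$, so
\begin{equation}\label{eq:constants}
  G(\beta^q+qKG)^{p/q}\le2GD^{p/q}
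  =\max\Bigl\{2G\beta^p;\ \bigl(2G(2K)^p\bigr)^{1/q}\Bigr\} .
\end{equation}
The right-hand side is nondecreasing in $G$ and in $K$.

\end{document}
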